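# Efficient local bandwidth choice for hazard functions and quasianalyticity

Claude

*Autonomous unpublished manuscript*

**Summary.** Müller and Wang (1990) showed that, in kernel estimation of a hazard function or its $\nu$-th derivative from censored data, the best local bandwidth can be imitated without asymptotic loss if the leading bias coefficient is not zero. We determine when this proviso can be dropped. The hazard function is fixed, is positive at the point of interest, and belongs to a log-convex, derivation closed Denjoy–Carleman class. The largest admissible bandwidth $\bar b_n$ tends to zero more slowly than any power of $n$. Then the minimal mean squared error is asymptotically attainable throughout the class if and only if $\bar b_n=o(\tau_n)$, for an explicit critical bandwidth $\tau_n$. This bandwidth is infinite exactly for the quasianalytic classes, and is of order $(\log n)^{1-s}$ for the Gevrey class of order $s>1$. If $\rho_n=(\bar b_n/\tau_n)^{2\nu+1}\to\infty$, the unavoidable loss is $\rho_n$, up to an arbitrarily slowly growing factor. When the benchmark uses the monotone envelope of the bias, the loss for the usual polynomial kernels is $2\kappa\log\rho_n$ in mean square and $2\kappa\log\log\rho_n$ in probability. Here $\kappa$ is the variance efficiency of the kernel, and the constants are sharp. The lower bounds hold for all estimators, along a subsequence, at a hazard function which does not depend on $n$.

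## 1. Introduction

We ask whether a local bandwidth chosen from the data can do as well as the best local bandwidth, whatever the underlying smooth hazard function $h$ may be. Müller and Wang (1990) constructed asymptotically efficient local bandwidths for kernels of order $k$, at points $x$ where $h^{(k)}(x)\ne0$. In their Sect. 4 they note that their theorems do not cover the case $h^{(k)}(x)=0$. They suggest that one should still aim at the minimizer of the actual mean squared error (MSE) in that case. It includes exponential lifetimes, and it cannot be ruled out by smoothness assumptions.

We show that the answer depends on how quickly a function in the assumed class can move away from a point where all its derivatives vanish. In a quasianalytic class it cannot move away at all, and a single bandwidth selector is efficient for every $h$ in every such class considered here. The remaining classes have a critical bandwidth, and efficiency is possible precisely when the competing bandwidths are of smaller order (Theorem 1). Beyond this threshold every estimator is inefficient at some fixed, infinitely differentiable hazard function. We find the order of the loss relative to the minimal MSE (Theorem 2). We also find its exact asymptotic size relative to a benchmark which gains nothing from accidental zeros of the bias (Theorem 3).

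For densities, efficient local bandwidths under a nonvanishing bias coefficient go back to Woodroofe (1970), Krieger and Pickands (1981) and Abramson (1982). Bandwidths at which the bias vanishes were studied by Hazelton (1998) and Sain and Scott (2002). Devroye and Lugosi (2000) proved that the best bandwidth function cannot be imitated in $L_1$.

Closest to our work is the theory of pointwise adaptation. Its logarithmic loss was found by Lepski (1990) and Brown and Low (1996). Lepski and Spokoiny (1997) treated bandwidth choice for a given kernel, with a loss factor which is logarithmic in the ratio of the largest bandwidth to an ideal one. Adaptive minimax results for infinitely differentiable and analytic functions are due to Lepski and Levit (1998) and Efromovich (1998). For rate adaptive hazard estimation, see Breuil and Kaakaï (2025). Iterated logarithms appear as the cost of adaptation in probability in Spokoiny (1996) and Carpentier and Kim (2015).

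Our question differs in that, as in Müller and Wang (1990), $h$ is held fixed while $n\to\infty$. Minimax lower bounds need not survive in this setting (Brown, Low and Zhao, 1997). Indeed, adaptive minimax estimation entails a loss already among analytic classes, whereas here there is none. To our knowledge the role of quasianalyticity, the critical bandwidth and the resulting exact losses have not been identified before. From earlier work we take the two-point argument of Lepski and of Brown and Low, the intersection of confidence intervals of Goldenshluger and Nemirovski (1997), and Bang's (1953) method for flat functions.

Section 2 introduces the model and the critical bandwidth. The theorems and the bandwidth selectors are presented in Sect. 3, examples and comments follow in Sect. 4, and the remaining proofs are in Sect. 5.

## 2. Preliminary results and the critical bandwidth

We observe $n$ independent pairs $(X_i,\delta_i)$. Here $X_i$ is the minimum of a lifetime and an independent censoring time, and $\delta_i=1$ if the lifetime is observed. The lifetimes have hazard function $h$ and cumulative hazard function $H$. Fix $x>0$. The censoring distribution function $G$ is fixed and continuous, with $G(x)<1$; the uncensored case $G\equiv0$ is allowed. Put
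$$\bar L=e^{-H}(1-G),\qquad N(u)=\#\{i:X_i\le u,\ \delta_i=1\},\qquad Y(u)=\#\{i:X_i\ge u\},$$
and let $H_n=\int dN/Y$ be the Nelson estimator. The target is $\theta=\theta(h)=h^{(\nu)}(x)$.

Let $0\le\nu<k$. The kernel $K$ is Lipschitz continuous on $\mathbb R$, vanishes outside $[-1,1]$, and satisfies
$$\int K(y)y^j\,dy=(-1)^\nu\nu!\,1_{\{j=\nu\}},\qquad 0\le j<k, \tag{2.1}$$
as well as $\int K(y)y^kdy\neq0$. For any kernel $Q$ write $Q_b(u)=b^{-\nu-1}Q((x-u)/b)$. The estimator, its smoothing bias and its asymptotic variance are
$$\hat\theta(b)=\int K_b\,dH_n,\qquad \beta(b)=\int K_bh-\theta,\qquad \sigma_n^2(b)=\frac{Vq}{nb^{2\nu+1}},$$
where $V=\int K^2$ and $q=h(x)/\bar L(x)$.

Let $K^\circ$ be the unique polynomial of degree less than $k$ on $[-1,1]$ which satisfies (2.1). It is the orthogonal projection of $K$ onto these polynomials, known as the minimum variance kernel. The variance efficiency of $K$ is
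$$\kappa=V^{-1}\int_{-1}^1(K^\circ)^2\in(0,1].$$

Bandwidths range over $W_n=[n^{-1/(2k)},\bar b_n]$, where throughout
$$\bar b_n\to0,\qquad n^\varepsilon\bar b_n\to\infty\quad\text{for all }\varepsilon>0. \tag{2.2}$$
The second condition ensures that $W_n$ eventually contains the optimal bandwidth for every finite order of the bias. A *selector* is a sequence of statistics $\hat b$ with values in $W_n$. An *estimator* is any sequence of real statistics $T_n$. Definitions are needed only for large $n$.

With $B(b)=\sup_{0<t\le b}|\beta(t)|$, our two benchmarks are
$$R_n(h)=\inf_{b\in W_n}E_h(\hat\theta(b)-\theta)^2,\qquad \bar R_n(h)=\min_{b\in W_n}\{B^2(b)+\sigma_n^2(b)\}.$$
The first is the minimal actual MSE. The second is of the type used by Lepski, Mammen and Spokoiny (1997).

Let $(m_j)$ be a nondecreasing sequence such that, for some $D$,
$$j\le m_j\le D^j,\qquad j\ge1, \tag{2.3}$$
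and put $M_0=1$, $M_j=m_1\cdots m_j$. The class $\mathcal H_M$ consists of the continuous hazard functions on $[0,\infty)$ with $h(x)>0$ which satisfy
$$|h^{(j)}|\le AS^jM_j,\qquad j\ge0,$$
in a neighbourhood of $x$. The neighbourhood and the constants $A,S$ may depend on $h$. Condition (2.3) ensures that the underlying function class contains the analytic functions and is closed under differentiation. By the Denjoy–Carleman theorem it is quasianalytic, i.e., its members are locally determined by their Taylor series, if and only if $\sum1/m_j=\infty$ (Hörmander, 1983, Sect. 1.3).

For $r>0$ let
$$\Phi(r)=\prod_{j\ge1}\max(1,r/m_j),\qquad w(r)=\sum_{j\ge1}\frac1{\max(m_j,r)}.$$
The **critical bandwidth** $\tau_n$ and the ratio $\rho_n$ are defined by
$$\Phi(r_n)=n^{1/2},\qquad \tau_n=w(r_n),\qquad \rho_n=(\bar b_n/\tau_n)^{2\nu+1}. \tag{2.4}$$
In the quasianalytic case $\tau_n=\infty$ and $\rho_n=0$. Otherwise $\tau_n\to0$ by dominated convergence. Taking $j=\lceil(\log n)^{1/2}\rceil$ in $\Phi(r)\ge r^jD^{-j^2}$ shows that in all cases
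$$\tau_n\ge1/r_n\ge\exp\{-C(\log n)^{1/2}\}. \tag{2.5}$$

The following two lemmas, proved in Sect. 5, describe the stochastic error and the bias.

**Lemma 1.** *Let $h\in\mathcal H_M$ and $e_n\to0$. Let $Q$ be a bounded Borel function which vanishes outside $[-1,1]$, with $\int Q^2>0$. Put $Z_Q(b)=\int Q_b\,d(H_n-H)$ and $s^2=\sigma_n^2(b)\int Q^2/V$. For each $p\geq1$, uniformly in $n^{-1/2}\le b\le e_n$ and $0\le z\le\log n$,*
$$EZ_Q(b)=o(s),\qquad EZ_Q^2(b)\sim s^2,\qquad E|Z_Q(b)|^p=O(s^p),$$
$$P(|Z_Q(b)|>zs)\le2\exp\{-(1-o(1))z^2/2\}+O(n^{-p}).$$

Since $\hat\theta(b)-\theta=\beta(b)+Z_K(b)$, it follows that
$$E_h(\hat\theta(b)-\theta)^2\sim\beta^2(b)+\sigma_n^2(b)\quad\text{uniformly on }W_n. \tag{2.6}$$

**Lemma 2.** *Every $h\in\mathcal H_M$ is of one of the following two kinds.*

(i) *Finite type: $\beta(b)=cb^\alpha+O(b^{\alpha+1})$ as $b\to0$, with $c\ne0$ and an integer $\alpha\ge k-\nu$.*

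(ii) *Flat: $\beta$ vanishes to infinite order at $0$. In this case there are $A,c,t_0>0$ such that $B(b)\le An^{-1/2}$ for all $n\ge2$ and $b\le\min(t_0,c\tau_n)$.*

## 3. Main results

The assumptions of Sect. 2 remain in force.

**Theorem 1.** *The following statements are equivalent.*

(a) $\bar b_n/\tau_n\to0$.

(b) *There is a selector such that $E_h(\hat\theta(\hat b)-\theta)^2/R_n(h)\to1$ for every $h\in\mathcal H_M$.*

(c) *There is an estimator such that $\sup_{h\in\mathcal H_M}\limsup_nE_h(T_n-\theta)^2/R_n(h)<\infty$.*

*The selector in* (b) *can be chosen independently of $M$ and $G$. In particular,* (b) *holds for all sequences* (2.2) *if and only if the class is quasianalytic.*

Our selectors share a first step, which separates the two cases of Lemma 2. Let $t=t_n=\exp\{-(\log n)^{2/3}\}$ and, with $0/0=0$,
$$\Delta_1=\hat\theta(2t)-\hat\theta(t),\qquad\Delta_2=\hat\theta(4t)-\hat\theta(2t),\qquad \hat q=\frac{n\{N(x+t)-N(x)\}}{tY^2(x)}.$$
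If $|\Delta_1|>n^{-1/4}$, let $\hat\alpha$ be the smallest positive integer minimizing $|\Delta_2/\Delta_1-2^\alpha|$. Put $\hat c=\Delta_1/\{(2^{\hat\alpha}-1)t^{\hat\alpha}\}$, and let $\hat b$ be the point of $W_n$ nearest to
$$\left[\frac{(2\nu+1)V\hat q}{2\hat\alpha\hat c^2n}\right]^{1/(2\hat\alpha+2\nu+1)}. \tag{3.1}$$
If $|\Delta_1|\le n^{-1/4}$, put $\hat b=\hat b^0$, where $\hat b^0$ is a default selector still to be chosen.

We call events *negligible* if their probabilities are $O(n^{-p})$ for every $p$. They do not affect our MSE comparisons, because $\hat\theta(b)$ is bounded on $W_n$ by a power of $n$ and both benchmarks eventually exceed $1/n$.

**Lemma 3.** *Let $\hat b^0$ be arbitrary. If $h\in\mathcal H_M$ is of finite type, then $E_h(\hat\theta(\hat b)-\theta)^2\sim R_n(h)\sim\bar R_n(h)$. If $h$ is flat, then $\hat b=\hat b^0$ outside a negligible event.*

Any loss of efficiency is therefore due to flat functions. Its order is as follows.

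**Theorem 2.** *Assume that $\limsup\rho_n>0$.*

(i) *For every estimator and all $C,\zeta>0$ there is an $h\in\mathcal H_M$ such that*
$$\limsup_nP_h\{(T_n-\theta)^2>C(1+\rho_n)R_n(h)\}\ge1-\zeta.$$

(ii) *For every sequence $\omega_n\to\infty$ there is a selector such that, for all $h\in\mathcal H_M$,*
$$E_h(\hat\theta(\hat b)-\theta)^2=O\{\omega_n(1+\rho_n)R_n(h)\}.$$

Part (i) is proved in Sect. 5.

*Proof of Theorem 1 and Theorem 2(ii).* Choose a nonrandom default $\hat b^0=b_n\in W_n$ with $b_n/\tau_n\to0$. Lemma 3 settles the case of finite type. For flat $h$, Lemmas 2 and 3 and (2.6) give
$$E_h(\hat\theta(\hat b)-\theta)^2\sim\sigma_n^2(b_n),\qquad (1-o(1))\sigma_n^2(\bar b_n)\le R_n(h)\le(1+o(1))\sigma_n^2(b_n).$$
The choice $b_n=\bar b_n$ shows that (a) implies (b). For Theorem 2(ii) we may assume $\omega_n\le\log n$ and take $b_n=\min(\bar b_n,\tau_n\omega_n^{-1/(2\nu+1)})$, which lies in $W_n$ by (2.5).

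Clearly (b) implies (c), and (c) implies (a) by Theorem 2(i). Finally, if the class is not quasianalytic, then $\bar b_n=\tau_n$ satisfies (2.2) and violates (a). □

The lower bound in Theorem 2 exploits zeros of the bias. The next result shows that a loss remains when the benchmark cannot use them. We obtain exact constants for the kernels
$$K(y)=(1-y^2)^\mu\pi(y),\qquad|y|\le1, \tag{3.2}$$
where $\mu\ge1$ is an integer and $\pi$ is a polynomial of degree less than $k$. This is the family of Müller (1984). It contains the Epanechnikov and biweight kernels and their versions for higher orders and derivatives.

**Theorem 3.** *Assume that $\rho_n\to\infty$ and that $K$ is of the form* (3.2).

(i) *We have*
$$\inf_{(T_n)}\ \sup_{h\in\mathcal H_M}\ \limsup_{n\to\infty}\frac{E_h(T_n-\theta)^2}{\bar R_n(h)\log\rho_n}=2\kappa,$$
*whether the infimum is over all estimators or only over those of the form $\hat\theta(\hat b)$.*

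(ii) *Put $p_n(h)=P_h\{(T_n-\theta)^2>\gamma\bar R_n(h)\log\log\rho_n\}$. If $\gamma>2\kappa$, there is an estimator $T_n=\hat\theta(\hat b)$ with $p_n(h)\to0$ for all $h\in\mathcal H_M$. If $\gamma<2\kappa$, then for every estimator there is an $h\in\mathcal H_M$ with $\limsup p_n(h)=1$.*

*Without* (3.2) *the lower bounds remain valid, and the upper bounds hold with $1$ in place of $\kappa$.*

The default selector for Theorem 3 uses an auxiliary kernel
$$Q=\sum_ic_iK^{[s_i]},\qquad \sum_ic_i=1,\quad0<s_i\le1, \tag{3.3}$$
where the sum is finite and $f^{[s]}(y)=s^{-\nu-1}f(y/s)$. Given $0<\varepsilon<1/4$ and a threshold $\lambda=\lambda_n$, define
$$b_j=\bar b_ne^{-\varepsilon j/(2\nu+1)},\qquad0\le j\le J=\lceil\varepsilon^{-1}(1+\varepsilon)\log\rho_n\rceil .$$
By (2.5) these bandwidths lie in $W_n$ for large $n$. Put
$$\tilde\theta_j=\int Q_{b_j}dH_n,\qquad\hat\sigma_j^2=\frac{V\hat q}{nb_j^{2\nu+1}},\qquad I_j=[\tilde\theta_j-\lambda\hat\sigma_j,\ \tilde\theta_j+\lambda\hat\sigma_j].$$
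Find the smallest $i$ such that $I_i\cap\dots\cap I_J$ contains one of $\hat\theta(b_0),\dots,\hat\theta(b_J)$. Let $\hat b^0$ be the largest $b_j$ whose estimate lies in this intersection. If there is no such $i$, let $\hat b^0=b_J$. The choices of $Q$ and $\lambda$ are given in Sect. 5.

## 4. Discussion

1. For the Gevrey class $m_j=j^s$, $s>1$, we have $\log\Phi(r)\sim sr^{1/s}$ and $w(r)\asymp r^{1/s-1}$. Hence efficient bandwidth choice is possible if and only if $\bar b_n(\log n)^{s-1}\to0$.

   For instance, take $\nu=0$, $\bar b_n=1/\log\log n$ and the Epanechnikov kernel, for which $\kappa=5/6$. The losses in Theorem 3 are then
$$\tfrac53(s-1)\log\log n\ \text{ in mean square},\qquad\tfrac53\log\log\log n\ \text{ in probability}.$$
   For analytic hazard functions ($s=1$) there is no loss. The classes $m_j=j\log^s(e+j)$ show that analyticity is not the dividing line. There is no loss for $0<s\le1$, while $\tau_n\asymp(\log\log n)^{1-s}$ for $s>1$.

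2. Müller and Wang (1990, Sect. 4, item 2) state that their MSE estimator remains ratio consistent when $h^{(k)}(x)=0$. This requires a further restriction on the range of bandwidths. We show at the end of Sect. 5 that, if $\rho_n\to\infty$, no statistic is a ratio consistent estimator of $E_h(\hat\theta(\bar b_n)-\theta)^2$ for all $h\in\mathcal H_M$ with $h^{(k)}(x)=0$. Their theorems assume $h^{(k)}(x)\ne0$ and are not affected.

3. The hazard functions in the lower bounds satisfy $1/2\le h\le3/2$ and $h^{(j)}(x)=0$ for all $j\ge k$. For the same ranges $W_n$, the bounds therefore also apply in $\mathscr C^k$ and $\mathscr C^\infty$. They hold even if $G$ is known, while the selectors do not use $G$. Thus censoring affects neither the threshold nor the constants.

4. Like the efficiency results of Müller and Wang, our upper bounds are asserted for each fixed $h$ and not uniformly in $h$. The selectors serve to show that the lower bounds are sharp. We make no claim about their behaviour in samples of moderate size.

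## 5. Auxiliary results and proofs

*Proof of Lemma 1.* The process $U=N-\int Yh$ is a martingale with predictable variation $\int Yh$; compare Ramlau-Hansen (1983). Let $\chi(u)$ be the predictable indicator of $|Y(u)/n-\bar L(u)|\le n^{-1/4}$, and put $Z'=\int Q_b\chi Y^{-1}dU$. By the Dvoretzky–Kiefer–Wolfowitz inequality, outside a negligible event we have $\chi\equiv1$ and hence $Z_Q(b)=Z'$. Both variables are bounded by a power of $n$, so it suffices to treat $Z'$.

We have $EZ'=0$. The predictable variation $\int Q_b^2\chi h/Y$ is always at most $(1+o(1))s^2$, and it equals $(1+o(1))s^2$ when $\chi\equiv1$. Thus $EZ'^2\sim s^2$. The jumps are bounded by $C/(nb^{\nu+1})\le C'sn^{-1/4}$.

A martingale starting at zero, with jumps bounded by $d$ and predictable variation bounded by $v$, exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2v+2dy)\}$ (van de Geer, 1995, Lemma 2.1). Therefore, for all $z\ge0$,
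$$P(|Z'|>zs)\le2\exp\{-z^2/(2+o(1)+2C'zn^{-1/4})\}.$$
This yields both the moment bounds and the tail bound. □

For $r>0$ write $m_j'=\max(m_j,r)$ and $M_j'=m_1'\cdots m_j'$, and let $j_0=\#\{j:m_j\le r\}$. Then
$$M_j'\le\Phi(r)M_j,\quad\text{with equality for }j\ge j_0. \tag{5.1}$$
The next lemma applies Bang's (1953) argument to the sequence $(M_j')$.

**Lemma 4.** *Let $f\in\mathscr C^\infty([0,t_0])$ satisfy $f^{(j)}(0)=0$ and $|f^{(j)}|\le AS^jM_j$ for all $j\ge0$. Then $|f(t)|\le A/\Phi(r)$ for $t\le\min\{t_0,w(r)/(5S)\}$.*

*Proof.* Put $f_j=\Phi(r)f^{(j)}/\{A(eS)^jM_j'\}$. Then $df_j/dt=eSm'_{j+1}f_{j+1}$, and $|f_j|\le e^{-j}$ for $j\ge j_0$. Hence $F=\sup_{j\ge0}|f_j|$ is continuous, with $F(0)=0$. If $F<1$ on $[0,t_0]$, we are done.

Otherwise let $u_i$ be the first point at which $F=e^{-i}$, $i\ge0$. For $i\ge1$, the supremum at $u_{i-1}$ is attained at an index $j<\max(i,j_0)$, and for this index $m'_{j+1}\le m_i'$. Consequently
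$$e^{1-i}-e^{-i}\le|f_j(u_{i-1})|-|f_j(u_i)|\le(u_{i-1}-u_i)\,eSm_i'\,e^{1-i}.$$
Thus $u_{i-1}-u_i\ge1/(5Sm_i')$. Summation gives $u_0\ge w(r)/(5S)$, and $|f_0|\le1$ on $[0,u_0]$. □

*Proof of Lemma 2.* For $\nu=0$ we have $\beta(b)=\int K(y)h(x-by)dy-\theta$. For $\nu\ge1$, Taylor's formula and (2.1) give
$$\beta(b)=\int\!\!\int_0^1K(y)(-y)^\nu\frac{(1-s)^{\nu-1}}{(\nu-1)!}h^{(\nu)}(x-sby)\,ds\,dy-\theta. \tag{5.2}$$
Since $M_{j+\nu}\le D^{\nu(j+\nu)}M_j$, the function $\beta$ is smooth on some interval $[0,t_0]$ and satisfies $|\beta^{(j)}|\le AS^jM_j$ there, with new constants $A,S$. Also $\beta(b)=O(b^{k-\nu})$ by (2.1). If some derivative of $\beta$ at $0$ is nonzero, (i) holds. Otherwise Lemma 4 with $r=r_n$ gives (ii). □

*Proof of Lemma 3.* Note that $t=n^{-o(1)}$, and that $t/\tau_n\to0$ by (2.5). By Lemma 1 and Hoeffding's inequality, outside a negligible event,
$$|Z_K(b)|\le n^{-1/3}\ \text{ for }b=t,2t,4t,\qquad\hat q=q(1+o(1)). \tag{5.3}$$
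Here and below the $o(1)$ terms have nonrandom bounds. For flat $h$, it follows from Lemma 2 that $|\Delta_1|\le2n^{-1/3}+2An^{-1/2}<n^{-1/4}$ for large $n$.

Let $h$ be of finite type, and let $b^*$ minimize $c^2b^{2\alpha}+\sigma_n^2(b)$. Then $b^*\asymp n^{-1/(2\alpha+2\nu+1)}$, so that $[b^*/2,2b^*]\subset W_n$ for large $n$. Since $|\beta(b)|\sim B(b)\sim|c|b^\alpha$ uniformly on $W_n$, (2.6) gives
$$R_n\sim\bar R_n\sim E(\hat\theta(b^*)-\theta)^2\asymp\sigma_n^2(b^*).$$
Under (5.3), $\Delta_1\sim c(2^\alpha-1)t^\alpha$ and $\Delta_2\sim2^\alpha\Delta_1$. So eventually (3.1) is used, with $\hat\alpha=\alpha$ and $\hat c\sim c$. Hence $|\hat b/b^*-1|\le\varepsilon_n$ for a nonrandom sequence $\varepsilon_n\to0$.

Let $\mathcal Df(y)=(\nu+1)f(y)+yf'(y)$. For each $u$, the map $b\mapsto K_b(u)$ is locally Lipschitz, with derivative $-(\mathcal DK)_b(u)/b$ almost everywhere. Therefore, under (5.3),
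$$|\hat\theta(\hat b)-\hat\theta(b^*)|\le o(\sigma_n(b^*))+\int_{(1-\varepsilon_n)b^*}^{(1+\varepsilon_n)b^*}|Z_{\mathcal DK}(b)|\frac{db}b .$$
By Lemma 1 and Minkowski's inequality, the right side has $L^2$ norm $o(\sigma_n(b^*))$. □

**Lemma 5.** *If $K$ is of the form* (3.2), *then $K^\circ$ is an $L^2$ limit of kernels of the form* (3.3).

*Proof.* Let $\mathcal V$ be the closed linear span in $L^2[-1,1]$ of the functions $K^{[s]}-K$, $0<s\le1$. We have to show that $K-K^\circ\in\mathcal V$. The space $\mathcal V$ is invariant under $f\mapsto f^{[s]}$ and is orthogonal to all polynomials of degree less than $k$. If $f$ is Lipschitz on $\mathbb R$ and vanishes outside $[-1,1]$, then $(f^{[s]}-f)/(1-s)\to\mathcal Df$ in $L^2$ as $s\uparrow1$. Since $\mathcal D^iK$ is such a function for $i<\mu$, induction gives $\mathcal DK,\dots,\mathcal D^\mu K\in\mathcal V$.

Conditions (2.1) determine $\pi$ uniquely, so $K$, like $K^\circ$, has the parity of $\nu$. As $\int K(y)y^kdy\ne0$, the number $k-\nu$ is even, and hence $\deg\pi\le k-2$. It follows that $K-K^\circ$ and $\mathcal DK,\dots,\mathcal D^\mu K$ all lie in the span of the Legendre polynomials of degrees $k,k+2,\dots,k+2\mu-2$. This space has dimension $\mu$. The functions $\mathcal D^iK$, $1\le i\le\mu$, vanish to different orders at $y=1$, so they form a basis of it. □

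*Proof of the upper bounds in Theorem 3.* Put $\kappa'=\int Q^2/V$. Under (3.2), Lemma 5 allows us to make $\kappa'$ arbitrarily close to $\kappa$. For any kernel, $Q=K$ gives $\kappa'=1$. By Lemma 3 and Markov's inequality, it suffices to consider flat $h$ and the estimate $\hat\theta(\hat b^0)$.

Write $\sigma_j=\sigma_n(b_j)$, so that $\sigma_j^2=e^{\varepsilon j}\sigma_0^2$ and $\sigma_J^2\asymp\rho_n^{1+\varepsilon}\sigma_0^2$. Lemma 2, applied at $b=c\tau_n$, shows that $\sigma_0^2\le\bar R_n=O(\rho_n\sigma_0^2)$. Let $\ell$ be the smallest index with $\sigma_\ell^2\ge\bar R_n$. Any bandwidth which attains $\bar R_n$ is at least $b_\ell$. Thus
$$\sigma_\ell^2\le e^\varepsilon\bar R_n,\qquad B(b_\ell)\le\sigma_\ell,\qquad\sigma_\ell/\sigma_J\to0. \tag{5.4}$$
Since $\tilde\theta_j=\sum c_i\hat\theta(s_ib_j)$, we have $\tilde\theta_j-\theta=Z_Q(b_j)+O(\sigma_\ell)$ uniformly for $j\ge\ell$.

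Let $\Omega$ be the event that $d:=|\hat\theta(b_\ell)-\theta|\le\varepsilon\lambda\sigma_J$ and
$$|\tilde\theta_j-\theta|\le(1-2\varepsilon)\lambda\sigma_j,\qquad|\hat\sigma_j/\sigma_j-1|\le\varepsilon,\qquad\ell\le j\le J .$$
Choose
$$\lambda^2=2\kappa'(1+3\varepsilon)(1-3\varepsilon)^{-2}\Lambda_n,$$
where $\Lambda_n=\log\rho_n$ for (i) and $\Lambda_n=\log\log\rho_n$ for (ii). Then $\lambda\to\infty$ and $\lambda^2=o(\log n)$. Lemma 1, (5.3) and (5.4) give
$$P(\Omega^c)=O(Je^{-(1+3\varepsilon)\Lambda_n}). \tag{5.5}$$

On $\Omega$, let $i$ be the smallest index $\ge\ell$ with $d\le\varepsilon\lambda\sigma_i$. Then $\hat\theta(b_\ell)\in I_i\cap\dots\cap I_J$. By construction $\hat\theta(\hat b^0)$ therefore lies in $I_i$, and its error is at most $(1+\varepsilon)\lambda\sigma_i+|\tilde\theta_i-\theta|$. If $i>\ell$, this is at most $2\lambda\sigma_i\le3d/\varepsilon$, because $d>\varepsilon\lambda\sigma_{i-1}$. In either case,
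$$|\hat\theta(\hat b^0)-\theta|\le(1+\varepsilon)\lambda\sigma_\ell+|\tilde\theta_\ell-\theta|+3d/\varepsilon\quad\text{on }\Omega. \tag{5.6}$$
The last two terms have $L^2$ norm $O(\sigma_\ell)=o(\lambda\sigma_\ell)$. In case (ii), the bound (5.5) tends to zero. The assertion then follows from (5.4) and (5.6) by taking $\varepsilon$ small.

In case (i), $P(\Omega^c)=O(\rho_n^{-1-2\varepsilon})$. The selected estimate always lies in $I_J$ or equals $\hat\theta(b_J)$. Its error is therefore at most $\lambda\hat\sigma_J+|\tilde\theta_J-\theta|+|\hat\theta(b_J)-\theta|$. By Lemma 1, (5.3) and $\hat q\le n/t$, this bound has $L^p$ norm $O(\lambda\sigma_J)$ for every $p$. Hölder's inequality with large $p$ shows that $\Omega^c$ contributes
$$O(\lambda^2\sigma_J^2\rho_n^{-1-3\varepsilon/2})=o(\sigma_0^2)$$
to the MSE. Hence
$$\limsup_n\frac{E(\hat\theta(\hat b^0)-\theta)^2}{\bar R_n\log\rho_n}\le2\kappa'\,\frac{e^\varepsilon(1+\varepsilon)^2(1+3\varepsilon)}{(1-3\varepsilon)^2}.$$
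The right side does not depend on $h$ and tends to $2\kappa'$ as $\varepsilon\to0$. □

We turn to the lower bounds, so from now on the class is not quasianalytic. For $f\in\mathscr C^\infty(\mathbb R)$ let
$$\|f\|_S=\sup_{j\ge0}\ \sup_u|f^{(j)}(u)|/(S^jM_j).$$
The functions of finite norm form a Banach space. The next lemma uses the classical construction of cutoff functions by infinite convolution (Hörmander, 1983, Sect. 1.3).

**Lemma 6.** *Given $c,\varepsilon>0$, there are $S$ and $C$ such that, for all large $n$ and all $b\in[c\tau_n,1]$, a function $g_b=g_{b,n}$ exists with the following properties.*

(i) *It vanishes outside $[x-2b,x+2b]$, is a polynomial of degree less than $k$ on $[x-b,x+b]$, and satisfies $g_b^{(\nu)}(x)=1$.*

(ii) *$\int g_b^2\le(1+\varepsilon)b^{2\nu+1}/(\kappa V)$ and $|g_b|\le C_0b^\nu$, where $C_0$ depends only on $\nu$ and $k$.*

(iii) *$\|g_b\|_S\le Cn^{1/2}\tau_n^{\nu+1}$.*

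*Proof.* Put $d=D^{2\nu+2}$ and $r=r_n/d$. By (2.3), $j_0\ge\log r/(2\log D)$ for large $n$, so that
$$n^{1/2}=\Phi(dr)\ge d^{j_0}\Phi(r)\ge r^{\nu+1}\Phi(r).$$
Together with (2.5) and the definition of $w$, this gives
$$\Phi(r)\le n^{1/2}(d\tau_n)^{\nu+1},\qquad w(r)\le d\tau_n. \tag{5.7}$$

Let $0<\eta\le1/2$ and $S=d/(\eta c)$. Let $\varphi$ be the density of $\sum_j\xi_j/(Sm_j')$, where the $\xi_j$ are independent and uniform on $[-1,1]$. By (5.7), $\varphi$ is supported in $[-\eta b,\eta b]$. Convolution with the uniform density on $[-a,a]$, followed by differentiation, multiplies the supremum norm by at most $1/a$. For bounded $f$, the function $f*\varphi$ is therefore smooth, with $j$-th derivative bounded by $S^jM_j'\sup|f|$. By (5.1),
$$\|f*\varphi\|_S\le\Phi(r)\sup|f|. \tag{5.8}$$

Extend $K^\circ$ to $\mathbb R$ as a polynomial and take
$$f(u)=\frac{b^\nu}{\kappa V}K^\circ\Big(\frac{x-u}b\Big)1_{\{|u-x|\le(1+\eta)b\}}.$$
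By (2.1), $\kappa V=\int_{-1}^1(K^\circ)^2=(-1)^\nu(K^\circ)^{(\nu)}(0)$, so $f^{(\nu)}(x)=1$. The function $f*\varphi$ has the support and the polynomial form required in (i). Moreover,
$$(f*\varphi)^{(\nu)}(x)=1+O(\eta),\qquad\int(f*\varphi)^2\le\int f^2=(1+O(\eta))\frac{b^{2\nu+1}}{\kappa V},$$
with constants depending only on $\nu$ and $k$. Choose $\eta$ small and put $g_b=f*\varphi/(f*\varphi)^{(\nu)}(x)$. Then (i) and (ii) hold, and (iii) follows from (5.7) and (5.8). □

**Lemma 7.** *Let $h_0=h_{0n}$ and $h_1=h_{1n}$ be continuous hazard functions with values in $[1/2,3/2]$, both converging uniformly to $h$. Assume that $f=h_1-h_0$ vanishes outside $[x-2\bar b_n,x+2\bar b_n]$ and that $n\int f^2\le qv$, where $v=v_n>0$ and $q$ refers to $h$. Let $P_0,P_1$ be the corresponding laws of the sample. Then for fixed $\varepsilon>0$, all large $n$ and all events $\Omega$,*
$$|P_1(\Omega)-P_0(\Omega)|\le v^{1/2}, \tag{5.9}$$
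$$P_1(\Omega)\le e^{(1+2\varepsilon)v/2}P_0(\Omega)+12/(\varepsilon^2v). \tag{5.10}$$

*Proof.* The log likelihood ratio $\mathcal L$ is the sum of the independent terms $\delta_i\log(h_1/h_0)(X_i)-\int_0^{X_i}f$. Writing $\bar L_1$ for $\bar L$ under $h_1$, we have
$$E_1\mathcal L=n\int\{h_1\log(h_1/h_0)-f\}\bar L_1\le(1+o(1))v/2,$$
$$\operatorname{var}_1\mathcal L\le2n\int\log^2(h_1/h_0)\,h_1\bar L_1+2n\Big(\int|f|\Big)^2\le(2+o(1))v .$$
Pinsker's inequality gives (5.9). Chebyshev's inequality gives $P_1\{\mathcal L>(1+2\varepsilon)v/2\}\le12/(\varepsilon^2v)$, which implies (5.10). □

To pass from alternatives which depend on $n$ to a fixed hazard function, we use a category argument. Let $\mathcal P_S$ be the set of functions $h$ with $\|h-1\|_S<1/2$ which coincide near $x$ with a polynomial of degree less than $k$. Let $\mathcal X_S$ be its closure in $\|\cdot\|_S$. Restricted to $[0,\infty)$, the members of $\mathcal X_S$ belong to $\mathcal H_M$ and satisfy $h^{(j)}(x)=0$ for $j\ge k$.

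**Lemma 8.** *Let $\Psi_n:\mathcal X_S\to[0,\infty]$ be lower semicontinuous and let $\gamma\in\mathbb R$. Assume that for every $h\in\mathcal P_S$ there are, along some subsequence, functions $h_n\in\mathcal P_S$ with $\|h_n-h\|_S\to0$ and $\Psi_n(h_n)>\gamma$. Then the set of $h$ for which $\Psi_n(h)>\gamma$ infinitely often is a dense $G_\delta$ in $\mathcal X_S$.*

*Proof.* For each $n_0$, the set $\bigcup_{n\ge n_0}\{\Psi_n>\gamma\}$ is open and dense. Apply Baire's theorem. □

Put $R_n^0(h)=\min_{W_n}(\beta^2+\sigma_n^2)$. For fixed $n$, the quantities $\theta$, $q$, $\beta(b)$, $R_n^0$ and $\bar R_n$ are continuous on $\mathcal X_S$; compare (5.2). The likelihood $\prod h(X_i)^{\delta_i}e^{-H(X_i)}$ is also continuous in $h$ at every sample point. By Fatou's lemma, $E_h(T_n-\theta)^2$ is lower semicontinuous in $h$. The same holds for the probability of any strict inequality whose two sides are continuous in $h$ for each sample. This covers all functions $\Psi_n$ used below.

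In the remaining proofs we first fix $c$ and $\varepsilon$, then take $S$ from Lemma 6, and then consider an arbitrary $h\in\mathcal P_S$. The symbols $\theta$, $q$ and $\sigma_n$ refer to this $h$. Its bias vanishes on $(0,\bar b_n]$ for large $n$. Define
$$a(b,v)=\{\kappa v/(1+\varepsilon)\}^{1/2}\sigma_n(b).$$
For $b,b'\in[c\tau_n,\bar b_n]$, Lemma 6 yields
$$n\int\{a(b,v)g_b\}^2\le qv,\qquad\|a(b,v)g_{b'}\|_S=O((v\tau_n)^{1/2}). \tag{5.11}$$
We will always have $v=O(\log(1/\tau_n))$. The perturbed functions below therefore tend to $h$ and eventually lie in $\mathcal P_S$.

By Lemma 6, $|\int K_tg_b|\le4C_0\sup|K|\,(b/t)^{\nu+1}$. Hence there is an $\eta\in(0,1)$, depending only on $K$, such that
$$\int K_tg_b=1\ \text{ for }t\le b,\qquad\Big|\int K_tg_b\Big|\le\tfrac12\ \text{ for }b\le\eta t. \tag{5.12}$$

*Proof of Theorem 2(i).* We work along a subsequence on which $\bar b_n\ge c_0\tau_n$, with $c_0>0$. Fix an integer $J>2/\zeta$. Let $\varepsilon=1$, and let $c\le c_0\eta^2$ be a constant to be specified. Put
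$$b=c\tau_n,\qquad b'=\eta\bar b_n,\qquad a=a(b,J^{-2}),$$
so that $b\le\eta b'$. Consider
$$h_j=h-4ag_{b'}+(ja/J)g_b,\qquad0\le j\le J.$$
The bias of $h_j$ at a bandwidth $t\le\bar b_n$ is
$$4a\Big(1-\int K_tg_{b'}\Big)-\frac{ja}J\Big(1-\int K_tg_b\Big).$$
By (5.12), it is nonpositive at $t=b'$ and at least $a/2$ at $t=\bar b_n$. It thus has a zero in $[b',\bar b_n]$, and $R_n^0(h_j)\le(1+o(1))\sigma_n^2(b')$.

The values $\theta(h_j)$ are spaced $a/J$ apart, so the events $\Omega_j=\{|T_n-\theta(h_j)|<a/(2J)\}$, $1\le j\le J$, are disjoint. One of them has probability at most $1/J$ under $h_0$. For this $j$, (5.9) and (5.11) give $P_{h_j}(\Omega_j)\le2/J$. Furthermore,
$$\frac{a^2}{4J^2\sigma_n^2(b')}=\frac\kappa{8J^4}\Big(\frac\eta c\Big)^{2\nu+1}\rho_n.$$
Since $\rho_n\ge c_0^{2\nu+1}$, we can choose $c$, independently of $h$, so that this exceeds $3C(1+\rho_n)$. Lemma 8 now applies at level $1-\zeta$ to
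$$\Psi_n(h)=P_h\{(T_n-\theta(h))^2>2C(1+\rho_n)R_n^0(h)\}.$$
For the resulting fixed hazard function, $R_n\sim R_n^0$ by (2.6). □

*Proof of the lower bounds in Theorem 3.* Let $\gamma<2\kappa$ and $c=1$. Choose $\varepsilon\in(0,1)$ such that
$$\gamma_\varepsilon:=\frac{2\kappa(1-\varepsilon)^2}{(1+\varepsilon)(1+3\varepsilon)}>\gamma .$$
For $b\in[\tau_n,\bar b_n]$ and large $n$, the function $h_1=h+a(b,v)g_b$ is a polynomial of degree less than $k$ on $[x-b,x+b]$. Consequently
$$\theta(h_1)=\theta+a(b,v),\qquad\bar R_n(h_1)\le(1+o(1))\sigma_n^2(b). \tag{5.13}$$

(i) We may assume that the upper limit in the theorem is finite at every $h\in\mathcal P_S$. Take $b=\tau_n$, $v=2\log\rho_n/(1+3\varepsilon)$ and $a=a(b,v)$. Let $\Omega=\{|T_n-\theta|\ge\varepsilon a\}$. Since $\bar R_n(h)=\sigma_n^2(\tau_n)/\rho_n$ for large $n$, Markov's inequality gives $P_h(\Omega)=O(1/\rho_n)$. By (5.10), $P_{h_1}(\Omega)\to0$. Hence, by (5.13),
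$$E_{h_1}(T_n-\theta(h_1))^2\ge(1-o(1))(1-\varepsilon)^2a^2\ge(\gamma_\varepsilon-o(1))\bar R_n(h_1)\log\rho_n .$$
Apply Lemma 8 to $\Psi_n(h)=E_h(T_n-\theta(h))^2/\{\bar R_n(h)\log\rho_n\}$. It gives a fixed hazard function with $\limsup\Psi_n\ge\gamma$.

(ii) Let $J=\lfloor\log\rho_n/\{2\log(2/\varepsilon)\}\rfloor$, and define $b_1,\dots,b_J\in[\tau_n,\bar b_n]$ by $\sigma_n(b_j)=(2/\varepsilon)^j\sigma_n(\bar b_n)$. Put $v=2\log J/(1+3\varepsilon)$ and $a_j=a(b_j,v)$. Since $\varepsilon a_{j+1}=2a_j$, the events
$$\Omega_j=\{|T_n-\theta-a_j|<(1-\varepsilon)a_j\}$$
are disjoint. Choose $j$ with $P_h(\Omega_j)\le1/J$, and let $h_1=h+a_jg_{b_j}$. By (5.10), $P_{h_1}(\Omega_j)\to0$. Outside $\Omega_j$, (5.13) and $\log J\sim\log\log\rho_n$ give
$$(T_n-\theta(h_1))^2\ge(\gamma_\varepsilon-o(1))\bar R_n(h_1)\log\log\rho_n .$$
Thus $p_n(h_1)\to1$. Apply Lemma 8 to $\Psi_n=p_n$ at the levels $1-1/i$, $i=1,2,\dots$. The resulting dense $G_\delta$ sets have a common point, and there $\limsup p_n=1$. □

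*Proof of the claim in Sect. 4, item 2.* Suppose that $\hat R_n$ is ratio consistent as described there. Take $c=\varepsilon=1$ and $h\in\mathcal P_S$. By (2.6), $P_h\{\hat R_n\le2\sigma_n^2(\bar b_n)\}\to1$.

Let $a=a(\tau_n,1/16)$ and $h_1=h+ag_{\tau_n}$. By (5.9), the same event has probability at least $3/4-o(1)$ under $h_1$. By (5.12), the bias of $h_1$ at $\bar b_n$ is at least $a/2$ in absolute value, and $a^2/\sigma_n^2(\bar b_n)\to\infty$. Lemma 8 therefore applies at level $1/2$ to
$$\Psi_n(h)=P_h\{2\hat R_n<\beta^2(\bar b_n)+\sigma_n^2(\bar b_n)\},$$
where $\beta$ and $\sigma_n$ are computed under the argument of $\Psi_n$. By (2.6), ratio consistency fails at the resulting member of $\mathcal X_S$. □

## References

Abramson, I.: Arbitrariness of the pilot estimator in adaptive kernel methods. J. Multivariate Anal. **12**, 562–567 (1982)

Bang, T.: The theory of metric spaces applied to infinitely differentiable functions. Math. Scand. **1**, 137–152 (1953)

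Breuil, L., Kaakaï, S.: Nonparametric hazard rate estimation with associated kernels and minimax bandwidth choice. arXiv:2509.24535 (2025)

Brown, L.D., Low, M.G.: A constrained risk inequality with applications to nonparametric functional estimation. Ann. Stat. **24**, 2524–2535 (1996)

Brown, L.D., Low, M.G., Zhao, L.H.: Superefficiency in nonparametric function estimation. Ann. Stat. **25**, 2607–2625 (1997)

Carpentier, A., Kim, A.K.H.: Adaptive and minimax optimal estimation of the tail coefficient. Stat. Sin. **25**, 1133–1144 (2015)

Devroye, L., Lugosi, G.: Variable kernel estimates: on the impossibility of tuning the parameters. In: High dimensional probability II, pp. 405–424. Boston: Birkhäuser 2000

Efromovich, S.: On global and pointwise adaptive estimation. Bernoulli **4**, 273–282 (1998)

Goldenshluger, A., Nemirovski, A.: On spatially adaptive estimation of nonparametric regression. Math. Methods Stat. **6**, 135–170 (1997)

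Hazelton, M.L.: Bias annihilating bandwidths for kernel density estimation at a point. Stat. Probab. Lett. **38**, 305–309 (1998)

Hörmander, L.: The analysis of linear partial differential operators I. Berlin: Springer 1983

Krieger, A.M., Pickands, J. III: Weak convergence and efficient density estimation at a point. Ann. Stat. **9**, 1066–1078 (1981)

Lepski, O.V.: On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. **35**, 454–466 (1990)

Lepski, O.V., Levit, B.Y.: Adaptive minimax estimation of infinitely differentiable functions. Math. Methods Stat. **7**, 123–156 (1998)

Lepski, O.V., Mammen, E., Spokoiny, V.G.: Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. Ann. Stat. **25**, 929–947 (1997)

Lepski, O.V., Spokoiny, V.G.: Optimal pointwise adaptive methods in nonparametric estimation. Ann. Stat. **25**, 2512–2546 (1997)

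Müller, H.G.: Smooth optimum kernel estimators of densities, regression curves and modes. Ann. Stat. **12**, 766–774 (1984)

Müller, H.G., Wang, J.L.: Locally adaptive hazard smoothing. Probab. Th. Rel. Fields **85**, 523–538 (1990)

Ramlau-Hansen, H.: Smoothing counting process intensities by means of kernel functions. Ann. Stat. **11**, 453–466 (1983)

Sain, S.R., Scott, D.W.: Zero-bias locally adaptive density estimators. Scand. J. Stat. **29**, 441–460 (2002)

Spokoiny, V.G.: Adaptive hypothesis testing using wavelets. Ann. Stat. **24**, 2477–2498 (1996)

van de Geer, S.: Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. Ann. Stat. **23**, 1779–1801 (1995)

Woodroofe, M.: On choosing a delta-sequence. Ann. Math. Stat. **41**, 1665–1671 (1970)
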